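\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Critical Preview Horizon for Intercepting\\ Moving Targets by Dubins Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimum-time guidance of a Dubins vehicle to a moving target is usually derived with the whole future path of the target in hand. This paper determines how much of that future is needed for exact interception. Let the vehicle have unit speed and unit turning radius, let the target move arbitrarily with speed at most $\nu<1$, and let its path be known only $\tau$ time units ahead. In every dimension $n\geq2$, interception can be guaranteed from all initial positions if and only if $\tau\geq\arcsin\nu-(1-\sqrt{1-\nu^2})/\nu$. This critical horizon is always less than $\pi/2-1$. If the target starts at least ten turning radii away and outside a half-cylinder behind the vehicle, a simple feedback law with this horizon achieves the same worst-case intercept time as complete knowledge of the future. The critical horizon is also found in closed form when the target is itself a Dubins vehicle, provided that the engagement is planar and $\nu<1/\sqrt2$. It vanishes exactly under Cockayne's capture condition. The results also give the wind forecast needed to pass exactly through a waypoint in a time-varying uniform drift.
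\end{abstract}

\section{Introduction}

A Dubins vehicle travels at constant speed along paths of bounded curvature \cite{Dubins}. Steering it onto a moving target is a basic task in guidance, and the task has been studied under two opposite assumptions about what the pursuer knows.

Under the first assumption, the entire path of the target is given in advance. A slower target can then always be intercepted, and the question is how soon. This is the Minimum-Time Intercept Problem (MTIP). Meyer, Isaiah, and Shima \cite{Meyer} gave conditions under which its solution is a shortest Dubins path to the intercept point. Zheng, Chen, Shao, and Zhao \cite{Zheng} removed the restrictions on the initial range, traced the exceptional cases to the target crossing a turning circle of the pursuer, and reduced the solution to four path types. Related solutions were obtained by Buzikov and Galyaev, with free \cite{BG21} and prescribed \cite{BG22} impact angle, and the underlying reachable sets were studied in space in \cite{Bae}.

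Under the second assumption, nothing is known about the future and the engagement is a differential game. If the target can turn instantaneously, this is the homicidal chauffeur game of Isaacs \cite{Isaacs,Merz,Patsko}. Exact interception cannot be enforced there, so a positive capture radius is required, as it is in the recent feedback design of \cite{Patra}. If the target is also a Dubins vehicle, it is the game of two cars. Cockayne \cite{Cockayne} showed that exact interception can then be enforced from all initial states precisely when the pursuer is faster and has at least the lateral acceleration of the target. Breakwell and Merz \cite{BM} computed the capture radius needed otherwise. See also \cite{Chaudhari} for an approach through reachable sets, and \cite{Hayoun} for linearized dynamics.

In practice the future of a target is often available over a short window only, through a broadcast flight plan, a predictor, or a wind sensor. Advance knowledge over an arbitrarily short interval is a classical device in differential games \cite{Pontryagin}. We are not aware, however, of a result that says how long the window has to be for a turn-limited pursuer. Without one, it is unclear whether the guarantees of the MTIP survive once its main assumption is dropped.

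This paper answers the question for the targets of \cite{Zheng}, which are constrained only in speed. For every speed ratio $\nu<1$ and every dimension $n\ge2$ there is a sharp, explicit critical horizon. Below it, a target that starts more than $\pi/2$ turning radii away can escape forever. At or above it, interception is guaranteed. The critical horizon is always shorter than the time that the pursuer needs to turn through $33^\circ$. Moreover, if the target starts at least ten turning radii away and outside a half-cylinder behind the pursuer, further preview has no worst-case value: turning toward the last previewed point already attains the worst-case time of the MTIP.

We then let the target be a Dubins vehicle with an arbitrary turn rate. For planar engagements in which the pursuer is more than $\sqrt2$ times as fast as the target, the critical horizon is again found in closed form. The formula states how much preview compensates for a given deficit in lateral acceleration, and Cockayne's condition is the case in which none is needed. For such targets, smaller speed advantages and spatial engagements are not settled here.

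Some of the tools are classical. The two functions used for speed-limited targets come from Isaacs' primary solution and barrier for the homicidal chauffeur game. The sidestep of the target is the maneuver behind the capture radii in \cite{Isaacs,BM}. What changes with preview is the terminal set, which becomes a thin reachable set lying ahead of the pursuer. For turn-limited targets we do not construct barrier surfaces. Instead, convex duality shows that the target can never threaten to pass on both sides at once, and a connectedness argument then supplies the control.

Section \ref{SE:Preliminary} formulates the problem and collects the basic tools. Speed-limited targets are treated in Section \ref{SE:Speed} and turn-limited targets in Section \ref{SE:Turn}. Section \ref{SE:Examples} evaluates the formulas and applies them to drift fields.

\section{Preliminary}\label{SE:Preliminary}

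This section defines guidance with preview and states three lemmas, whose proofs are in Appendix \ref{Appendix:A}.

\subsection{Problem formulation}

Units are chosen so that the speed and the minimum turning radius of the pursuer are both one. A \emph{feasible path} is a curve $P:[0,\infty)\to\mathbb{R}^n$ whose heading $T=\dot P$ is Lipschitz and satisfies
\begin{align}
\|T\|=1,\qquad \|\dot T\|\leq1,\qquad P(0)=0,\qquad T(0)=T_0 .
\end{align}
Fix $\nu\in(0,1)$ and set $\delta=\arcsin\nu$. Two classes of target paths $E:[0,\infty)\to\mathbb{R}^n$ are considered.
\begin{itemize}
\item A \emph{speed-limited} target follows any $\nu$-Lipschitz path. Its initial state is $E_0=E(0)$.
\item A \emph{turn-limited} target moves in the plane, identified with $\mathbb{C}$, with $\dot E=\nu e^{i\varphi}$ and $|\dot\varphi|\leq\omega$, where $\omega>0$. Its initial state is $(E_0,\varphi(0))$.
\end{itemize}

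\begin{definition}[Guidance law with preview]
Fix a class of targets, an initial state, and $\tau\geq0$. A law with preview $\tau$ is a map $\Gamma$ from target paths to feasible paths such that, for every $t\geq0$, the restriction of $\Gamma[E]$ to $[0,t]$ depends only on the restriction of $E$ to $[0,t+\tau]$. It guarantees interception if for every $E$ there is a time $t$ with $\Gamma[E](t)=E(t)$.
\end{definition}

\begin{problem}
Call a horizon $\tau$ sufficient if, for every initial state of the target, some law with preview $\tau$ guarantees interception. Find all sufficient horizons.
\end{problem}

Any horizon longer than a sufficient one is sufficient. The MTIP is the case $\tau=\infty$, and its minimum intercept time is denoted by $t_m[E]$.

\subsection{Notations and definitions}

The \emph{previewed point} is $Q(t)=E(t+\tau)$. We write $w$ for the vector $Q-P$ as seen from the pursuer. Its forward coordinate is $y=w\cdot T$, its lateral part is $w_\perp=w-yT$, and $x=\|w_\perp\|$. For turn-limited targets, $x$ is instead signed and positive on the left. There we write $T=e^{i\theta}$ and $w=y+ix=e^{-i\theta}(Q-P)$.

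Let $\A(s)$ be the compact set of endpoints of feasible paths of length $s$, in these coordinates. The pursuer is said to be \emph{locked} at time $t$ if $w(t)\in\A(\tau)$. It can then intercept at time $t+\tau$ with no further information. Finally, set
\begin{align}
h(s,\psi)&=\int_0^s\cos\big(\max\{|\psi|-r,0\}\big)\dd r,\qquad |\psi|\leq\pi,\\
\N&=\{y\geq1\}\cup\big\{0\leq y\leq1,\ |x|\leq1-\sqrt{1-y^2}\big\},
\end{align}
and extend $h$ with period $2\pi$ in $\psi$. A CS path is an arc of unit radius followed by a straight segment.

\subsection{Basic properties}

The facts in the first lemma are classical; see \cite{Dubins,CH,HT}.

\begin{lemma}\label{LE:paths}
Every feasible path has the following properties.
\begin{description}
\item (1) If a unit vector $e$ makes the angle $\psi$ with $T_0$, then $e\cdot P(s)\leq h(s,\psi)$. Equality is attained by turning toward $e$ at the maximum rate and then going straight. If $|\psi|<\pi$, no other path attains it.
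\item (2) $T_0\cdot P(s)\geq\sin s$ for $s\leq\pi$, and $\|P(s)\|\geq2\sin(s/2)$ for $s\leq2\pi$.
\item (3) $\|P(s)-c\|\geq1$ for $s\leq\pi$ and every unit vector $c\perp T_0$.
\item (4) $P(s)\in\N$ for $s\leq\pi/2$.
\end{description}
\end{lemma}

The second lemma allows passing to limits of laws.

\begin{lemma}\label{LE:limit}
Let $\Gamma_k$ be laws with previews $\tau_k\to\tau$. There is a law $\Gamma$ with preview $\tau$ such that each $\Gamma[E]$ is the limit of a subsequence of $\Gamma_k[E]$, in $C^1$ on bounded intervals.
\end{lemma}

The third turns a target that reacts to the pursuer into a counterexample for any given law.

\begin{lemma}\label{LE:reactive}
Let $\tau<\tau'$. Suppose that to each feasible path $P$ one can assign a target path $E[P]$, with the given initial state, whose restriction to $[0,t+\tau']$ depends only on that of $P$ to $[0,t]$. If $E[P](t)\neq P(t)$ for all $P$ and $t$, then no law with preview $\tau$ guarantees interception.
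\end{lemma}

\section{Characterizing the critical horizon for speed-limited targets}\label{SE:Speed}

Throughout this section, $n\geq2$ and $\nu\in(0,1)$ are arbitrary and the target is speed-limited. The proofs are in Appendix \ref{Appendix:A}. Define
\begin{align}\label{EQ:tau1}
\tau^*(\nu)=\arcsin\nu-\frac{1-\sqrt{1-\nu^2}}{\nu}=\delta-\tan\frac\delta2 .
\end{align}
Its derivative with respect to $\nu$ is $1/(1+\cos\delta)$, so that $0<\tau^*(\nu)<\min\{\nu,\pi/2-1\}$.

We use polar coordinates about the turning center, given by $1-x=R\cos\gamma$ and $y=R\sin\gamma$. Let $\D$ be the set $\{x\geq0,\ R\geq1\}$ with the half-axis $\{x=0,\ y\leq0\}$ removed. On $\D$ we take $\gamma\in(0,2\pi)$ and define
\begin{align}\label{EQ:FH}
F=\gamma+\int_1^R\sqrt{1-r^{-2}}\dd r,\qquad H=\gamma-\int_1^R\sqrt{\nu^{-2}-r^{-2}}\dd r .
\end{align}
The value $F$ is the length of the CS path to the point, whose arc is $\gamma-\arccos(1/R)$ and whose segment is $\sqrt{R^2-1}$. It is the function $F$ of \cite{Zheng} outside the turning circles. The level curves of $H$ are the involutes that form Isaacs' barrier.

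\begin{lemma}\label{LE:FH}
On $\D$ the following statements hold:
\begin{description}
\item (1) $\|\nabla F\|=1$ and $\|\nabla H\|=1/\nu$, and $F=H$ where $R=1$.
\item (2) On the axis $\{x=0,\ y>0\}$ we have $F=y$ and $\max H=\tau^*(\nu)$.
\item (3) $H<0$ wherever $x^2+y^2\geq81$.
\end{description}
\end{lemma}

The guidance law is given by Algorithm \ref{algorithm1}. It uses only the previewed point, and it does not use $\nu$.

\begin{algorithm}
\caption{Pursuit of the previewed point}\label{algorithm1}
\begin{description}
\item 1. While $F[w]>\tau$, turn toward $Q$ at the maximum rate: $\dot T=w_\perp/x$ whenever $x>0$.
\item 2. At the first time $t$ with $F[w]=\tau$, follow the CS path to the point $Q(t)$.
\end{description}
\end{algorithm}

To define step 1 when $x=0$, apply Lemma \ref{LE:limit} to the locally Lipschitz feedbacks $\dot T=w_\perp/\max\{x,1/k\}$. The limit is a law with preview $\tau$ that obeys step 1 whenever $x>0$. No other property of it will be used.

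\begin{lemma}\label{LE:pursuit}
Let $\tau^*(\nu)\leq\tau\leq1$. If $w(0)\in\D$ and $H[w(0)]\leq\tau<F[w(0)]$, then Algorithm \ref{algorithm1} intercepts the target no later than $\tau+(F[w(0)]-\tau)/(1-\nu)$.
\end{lemma}

A matching evasion strategy leads to the first main result.

\begin{theorem}\label{TH:speed}
For speed-limited targets, a horizon $\tau$ is sufficient if and only if $\tau\geq\tau^*(\nu)$. If $\tau<\tau^*(\nu)$ and $\|E_0\|>\pi/2$, no law with preview $\tau$ guarantees interception.
\end{theorem}

The next theorem compares the critical horizon with complete knowledge of the future.

\begin{theorem}\label{TH:time}
Let $\|E_0\|\geq10$, and let $E_0$ lie outside the half-cylinder $\{x<2,\ y<0\}$. Then
\begin{align}
\max_E\, t_m[E]=\frac{F[E_0]}{1-\nu},
\end{align}
where the maximum is over speed-limited targets starting at $E_0$. For every $\tau\in[\tau^*(\nu),1]$, Algorithm \ref{algorithm1} intercepts each of these targets no later than this time.
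\end{theorem}

For such $E_0$, the best guaranteed intercept time therefore takes only two values as $\tau$ varies. It is infinite below $\tau^*(\nu)$ and equals $F[E_0]/(1-\nu)$ from $\tau^*(\nu)$ on. With $\tau=\pi/2-1$, the same feedback is optimal for all $\nu<1$.

\begin{remark}
The product $\nu\tau^*(\nu)$ is Isaacs' expression for the critical capture radius \cite{Isaacs}, although the terminal sets differ. For small $\nu$, his is a disc of radius about $\nu^2/2$ centered at the pursuer. The set $\A(\tau^*)$ lies ahead of the pursuer and has half-width about $\nu^2/8$.
\end{remark}

\section{Characterizing the critical horizon for turn-limited targets}\label{SE:Turn}

Throughout this section, $n=2$, $\nu<1/\sqrt2$, and the target is turn-limited. The proofs are in Appendix \ref{Appendix:B}. Define
\begin{align}\label{EQ:tau2}
\tau^*(\nu,\omega)=
\begin{cases}
0, & \omega\leq1/\nu,\\[1mm]
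2\arctan q-\dfrac2\omega\arctan(\omega q), & 1/\nu<\omega\leq\cot(\delta/2),\\[3mm]
\tau^*(\nu)-\dfrac{\pi/2-1}{\omega}, & \omega\geq\cot(\delta/2),
\end{cases}
\qquad q=\sqrt{\frac{\nu\omega-1}{\omega(\omega-\nu)}} .
\end{align}
Here and in Appendix \ref{Appendix:B}, this number is abbreviated to $\tau^*$.

\subsection{The sideways race}

The largest lateral displacements that the pursuer and the target can achieve in time $|s|$ are
\begin{align}
Y(s)=\int_0^{|s|}\sin\big(\min\{r,\pi/2\}\big)\dd r\qquad\text{and}\qquad Z(s)=\frac\nu\omega Y(\omega s).
\end{align}
These functions are even, convex, and $C^1$. For $|v|\leq\nu$ their convex conjugates are
\[
Y^*(v)=v\arcsin v+\sqrt{1-v^2}-1,\qquad Z^*(v)=\frac\nu\omega Y^*(v/\nu).
\]
Set $K=Y^*-Z^*$. By the following lemma, $\tau^*$ is the head start that the pursuer needs in order never to trail in a sideways race.

\begin{lemma}\label{LE:race}
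We have $\tau^*=\sup_{0<v\leq\nu}K(v)/v\leq\tau^*(\nu)$, and $Z(\sigma)\leq Y(\sigma+\tau^*)$ for all $\sigma\geq0$. If $\nu\omega>1$, equality holds at some $\sigma^*>0$ with $\sigma^*+\tau^*\leq\delta$. In the second case of Eq.~\eqref{EQ:tau2}, one can take $\omega\sigma^*=2\arctan(\omega q)\leq\pi/2$.
\end{lemma}

The race starts from parallel headings. The main task is to show that no other geometry, and no sequence of feints, serves the target better.

\subsection{A set of states that the pursuer can maintain}

In this subsection $\tau=\tau^*$. The state is $z=(w,\Delta)$, where $\Delta=\varphi(t+\tau)-\theta(t)$. Define
\begin{align}\label{EQ:f}
f_z(\psi,\sigma)=\mathrm{Re}\big(we^{-i\psi}\big)+\frac\nu\omega h(\omega\sigma,\psi-\Delta)-h(\tau+\sigma,\psi).
\end{align}
By Lemma \ref{LE:paths}, this is the lead of the target in the direction $\psi$, at $\sigma$ time units past the preview window, when both players advance as far as possible in that direction. Set
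\[
\psi_m=\pi/2+\delta,\qquad S=[-\psi_m,\psi_m]\times[0,\infty).
\]

Let $C$ be the convex hull of $\A(\tau)$. For $w\notin C$, let $\psi_0(z)$ be the direction from the nearest point of $C$ to $w$. Then $f_z(\psi_0,0)=\mathrm{dist}(w,C)>0$. Let $\mathcal O$ be the open set of states with $w\notin C$ and $|\psi_0|<\psi_m$.

\begin{definition}
For $z\in\mathcal O$, let $\Omega(z)$ be the connected component of $\{f_z>0\}\cap S$ that contains $(\psi_0,0)$. The state has a left threat if $\Omega(z)$ meets the line $\psi=\psi_m$, and a right threat if it meets the line $\psi=-\psi_m$. The set of states in $\mathcal O$ with neither threat is denoted by $\W$.
\end{definition}

The key property is the following.

\begin{lemma}\label{LE:double}
No state has both a left threat and a right threat.
\end{lemma}

A hard left turn cannot create a left threat, and a hard right turn cannot create a right threat. Lemma \ref{LE:double} then implies that some intermediate turn creates neither. This makes $\W$ a stable set in the sense of Krasovskii and Subbotin \cite{KS}.

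\begin{lemma}\label{LE:stable}
The following statements hold:
\begin{description}
\item (1) Every state in $\W$ satisfies $y\geq|w|\cos\delta>0$.
\item (2) Every state in the closure of $\W$ either belongs to $\W$ or is locked.
\item (3) Let $z(0)\in\W$, and let the motion of $Q$ on an interval $[0,t_1]$ be given. Then some feasible path either locks during this interval or gives $z(t_1)\in\W$.
\end{description}
\end{lemma}

Together with an explicit evasion strategy, these lemmas give the final result.

\begin{theorem}\label{TH:turn}
For planar turn-limited targets with $\nu<1/\sqrt2$ and any $\omega>0$, a horizon $\tau$ is sufficient if and only if $\tau\geq\tau^*(\nu,\omega)$. If $\tau<\tau^*(\nu,\omega)$ and $\|E_0\|$ is large enough, no law with preview $\tau$ guarantees interception.
\end{theorem}

\begin{remark}
The maximal lateral acceleration of the target is $\nu\omega$, so the first case of Eq.~\eqref{EQ:tau2} is Cockayne's condition \cite{Cockayne}. As $\omega\to\infty$, the horizon tends to that of Theorem \ref{TH:speed}. Unlike Algorithm \ref{algorithm1}, the law behind Theorem \ref{TH:turn} is obtained by an existence argument, and it is not claimed to be time-optimal.
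\end{remark}

\section{Numerical examples}\label{SE:Examples}

The numbers in this section are evaluations of the formulas above.

\subsection{Examples of the critical horizon}

\subsubsection{Case A}

Consider a pursuer with speed $20$ m/s and turning radius $50$ m, so that one time unit is $2.5$ s. Let the target be speed-limited with $\nu=1/2$. Then $\tau^*(\nu)=\pi/6-2+\sqrt3$, which is about $0.64$ s. If the target starts at $(x,y)=(10,1)$, then $F[E_0]=9+\pi/2$, and the worst-case time of the MTIP is about $52.9$ s. By Theorem \ref{TH:time}, a preview of $0.64$ s guarantees this time. By Theorem \ref{TH:speed}, a preview of $0.63$ s cannot guarantee interception at all.

\subsubsection{Case B}

For a turn-limited target with $\nu=1/2$, Eq.~\eqref{EQ:tau2} gives the following normalized horizons.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Acceleration ratio $\nu\omega$ & $\leq1$ & $1.5$ & $2$ & $4$ & $\to\infty$\\
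\midrule
$\tau^*(1/2,\omega)$ & $0$ & $0.066$ & $0.113$ & $0.184$ & $0.256$\\
\bottomrule
\end{tabular}
\end{center}
Thus $0.29$ s of preview lets the pursuer of case A intercept a target with twice its lateral acceleration.

\subsection{Path planning in a time-varying drift field}

Suppose that the ground velocity of the vehicle is $T(t)+d(t)$, where the drift $d$ is measurable, uniform in space, and bounded by $\nu<1$. In the frame of the moving air, a waypoint $p$ follows the path $E(t)=p-\int_0^td(s)\dd s$, and every speed-limited path starting at $p$ arises in this way. By Theorem \ref{TH:speed}, exact passage through every waypoint can be guaranteed if and only if the drift is known at least $\tau^*(\nu)$ ahead. For the vehicle of case A, a forecast of $1.43$ s is enough for every $\nu<1$.

\section{Conclusions}

Exact interception by a Dubins vehicle requires only a short, explicitly known part of the target's future. For speed-limited targets, the critical horizon was determined for all speed ratios below one and in all dimensions. For the distant initial positions of Theorem \ref{TH:time}, it already yields the worst-case time of the MTIP. For planar turn-limited targets with $\nu<1/\sqrt2$, the critical horizon is the head start needed in a sideways race. Whether this remains true for $1/\sqrt2\leq\nu<1$, and what the horizon is for turn-limited targets in space, are left open. In both cases Theorem \ref{TH:speed} gives the upper bound $\tau^*(\nu)$.

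\appendix

\section{Proofs for the results in Sections \ref{SE:Preliminary} and \ref{SE:Speed}}\label{Appendix:A}

\noindent Proof of Lemma \ref{LE:paths}. The heading moves on the unit sphere with speed at most one. Its angle with $e$ at time $r$ is therefore at least $\max\{|\psi|-r,0\}$. Equality for all $r$ forces it to follow a shortest great-circle arc to $e$, which is unique if $|\psi|<\pi$. This proves (1).

Integrating $T(r)\cdot T_0\geq\cos r$ and $T(r)\cdot T(s/2)\geq\cos(r-s/2)$ gives (2).

For (3), let $g=(\|P-c\|^2-1)/2$. Then $g(0)=\dot g(0)=0$ and $\ddot g\geq1-\|P-c\|\geq-g$. Hence $g(s)=\int_0^s\sin(s-r)(\ddot g+g)\dd r\geq0$ for $s\leq\pi$.

For (4), note that $y$ increases along the path. While $y<1$, statement (3) gives $(1-|x|)^2\geq1-y^2>0$, and continuity gives $|x|\leq1-\sqrt{1-y^2}$. $\square$

\medskip
\noindent Proof of Lemma \ref{LE:limit}. By the Arzel\`a--Ascoli theorem, the feasible paths form a compact metrizable space for $C^1$ convergence on bounded intervals. Fix a free ultrafilter on the positive integers, and let $\Gamma[E]$ be the limit of $\Gamma_k[E]$ along it. If two target paths agree on $[0,t+\tau]$, their images under $\Gamma_k$ agree up to time $t+\tau-\tau_k$. Their images under $\Gamma$ therefore agree on $[0,t]$. $\square$

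\medskip
\noindent Proof of Lemma \ref{LE:reactive}. Given a law $\Gamma$, start from any feasible $P_0$ and set $P_{k+1}=\Gamma[E[P_k]]$. By induction, $P_k$ and $P_{k+1}$ agree on $[0,k(\tau'-\tau)]$. The sequence thus stabilizes on bounded intervals to a path with $P=\Gamma[E[P]]$. The target $E[P]$ is never intercepted by $\Gamma$. $\square$

\medskip
\noindent Proof of Lemma \ref{LE:FH}. Statement (1) follows by writing the gradients in the coordinates $(R,\gamma)$. On the axis, the CS path is straight, $\gamma=\arctan y$, and $R^2=1+y^2$. Hence
\[
\frac{\mathrm dH}{\mathrm dy}=\frac{\nu-y\sqrt{1+y^2-\nu^2}}{\nu R^2},
\]
and $H$ is largest at $y=\nu$. A primitive of $\sqrt{\nu^{-2}-r^{-2}}$ is $\sqrt{r^2-\nu^2}/\nu-\arccos(\nu/r)$. The maximum is therefore
\[
\arctan\nu+\arccos\frac{\nu}{\sqrt{1+\nu^2}}-\arccos\nu-\frac{1-\cos\delta}\nu=\tau^*(\nu).
\]
In (3) we have $R\geq8$, so $H\leq2\pi-\int_1^8\sqrt{1-r^{-2}}\dd r\leq2\pi+\pi/2-\sqrt{63}<0$. $\square$

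\medskip
\noindent Proof of Lemma \ref{LE:pursuit}. Let $[0,t_e)$ be the maximal interval on which $w\in\D$ and $F>\tau$. Where $x>0$, step 1 gives
\begin{align}\label{EQ:xy}
\dot x=\dot Q\cdot\frac{w_\perp}{x}-y,\qquad \dot y=\dot Q\cdot T+x-1 .
\end{align}
The terms containing $\dot Q$ form a vector of norm at most $\nu$. The remaining terms form the vector field $-\partial/\partial\gamma$. By Lemma \ref{LE:FH}, we get $\dot F\leq\nu-1$ and $\dot H\leq0$ almost everywhere on $\{x>0\}$. Almost everywhere on $\{x=0\}$ we have $\dot x=0$ and $\dot F=\dot y=\dot Q\cdot T-1\leq\nu-1$. Moreover, $H\leq\tau^*(\nu)\leq\tau$ whenever $x=0$. Consequently
\[
H\leq\tau\ \text{ on }[0,t_e),\qquad t_e\leq\frac{F[w(0)]-\tau}{1-\nu}.
\]

We claim that $w(t_e)$ is not on the removed half-axis. It cannot be the origin approached from $y>0$, since $F$ would tend to zero. It cannot have $y<-\nu$, since Eq.~\eqref{EQ:xy} would give $x>0$ and $\dot x>0$ just before $t_e$. If it has $-\nu\leq y\leq0$ and is approached from $y<0$, the limit of $H$ is at least $7\pi/4-(\sqrt{1+\nu^2}-1)/\nu>1\geq\tau$, which is also impossible.

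Hence $w(t_e)\in\D$. If $F>\tau$ at $t_e$, then $F>H$, so $R>1$ and the interval could be extended. Thus $F=\tau$ at $t_e$, and step 2 intercepts at time $t_e+\tau$. $\square$

\medskip
\noindent Proof of Theorem \ref{TH:speed}. \emph{Sufficiency.} Take $\tau=\tau^*(\nu)$. Let the pursuer go straight for a time $t_0$ and then make a quarter turn. As $t_0\to\infty$, uniformly over all targets, $\|Q-P\|\to\infty$ and the angle between $Q-P$ and $-T_0$ is at most $\delta+o(1)$. The new heading is perpendicular to $T_0$ and $\delta<\pi/2$, so $x>0$ and $\|w\|\geq9$ for large $t_0$. Lemmas \ref{LE:FH} and \ref{LE:pursuit} now apply.

\emph{Necessity.} Choose $\tau'$ with $\tau<\tau'<\tau^*(\nu)$, and define $Q$ and $w$ with $\tau'$ in place of $\tau$. The target rests on $[0,\tau']$, where it is out of reach. By Lemma \ref{LE:reactive}, it is enough to steer $Q$, using only the past of $P$, so that $Q(t)\neq P(t+\tau')$ for all $t$.

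Let $\B_0=\N\cap\{y\leq\nu\}$. It contains $\A(\tau')$ because $\tau'<\nu$. Each point of $\B_0$ is the end of a CS path whose arc $\psi<\pi/2$ and segment $d$ satisfy $\sin\psi+d\cos\psi\leq\sin\delta$. Concavity of the sine gives $\psi+d\leq\delta$. So each point of $\B_0$ lies in some $\A(s)$ with $s\leq\delta$. In particular, $w(0)\notin\B_0$.

The point $Q$ rests while $w\notin\B_0$, which is safe. It can enter $\B_0$ only where $y=\nu$. Indeed, a resting point of $\B_0$ with $y<\nu$ was, at slightly earlier times, reachable by a path shorter than $\pi/2$. It was then already in $\B_0$, by Lemma \ref{LE:paths}(4).

At an entry, reset the clock and the frame to those of the pursuer. Then $Q(0)=\nu T_0+x_0c$, where $c\perp T_0$ is a unit vector and $0\leq x_0\leq1-\cos\delta$. Let
\[
Q(t)=\nu T_0+(x_0+\nu t)c
\]
until the time $t_1\leq\delta$ at which $x_0+\nu t_1=\min\{1,\nu\delta\}$. This minimum exceeds $1-\cos\delta$, so $t_1$ has a positive lower bound.

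Suppose that $Q(t)\in\A(s)$ for some $t\leq t_1$ and $s=t+\tau'$. Since $s<\pi$, Lemma \ref{LE:paths}(3) gives $x_0+\nu t\leq1-\cos\delta$. Thus $t\leq\delta-\tau^*(\nu)$ and $0<s<\delta$. Lemma \ref{LE:paths}(1) with $e=T_0\cos s+c\sin s$ gives $\nu\cos s+\nu t\sin s\leq\sin s$. As $\cot s\geq\cot\delta+\delta-s$, we obtain
\[
\nu t\leq1-\nu\cot s\leq1-\cos\delta-\nu(\delta-s)=\nu\big(s-\tau^*(\nu)\big)<\nu t,
\]
a contradiction. The sidestep is therefore safe.

Finally, $\|Q(t_1)-c\|<1$. If $w(t_1)$ were in $\B_0$, then $Q(t_1)$ would be the end of a feasible path of length at most $2\delta<\pi$, contrary to Lemma \ref{LE:paths}(3). So $Q$ can rest again, and the procedure repeats indefinitely. $\square$

\medskip
\noindent Proof of Theorem \ref{TH:time}. On $[0,\tau]$ the target stays within distance one of $E_0$. In the initial frame it therefore remains in $\D$, at distance at least $9$ from the origin. By Lemma \ref{LE:FH}, $H[w(0)]<0$ and $F[w(0)]\leq F[E_0]+\nu\tau$. Lemma \ref{LE:pursuit} gives interception no later than
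\[
\tau+\frac{F[E_0]+\nu\tau-\tau}{1-\nu}=\frac{F[E_0]}{1-\nu}.
\]

Conversely, $E_0$ has $y\geq0$ or $x\geq2$, so the arc $\psi$ of the CS path to $E_0$ is at most $\pi$. Let $e$ be the final heading of this path, and take $E(t)=E_0+\nu te$. This target is out of reach for $t\leq\pi$. For $t\geq\pi$, every feasible path satisfies $e\cdot P(t)\leq h(t,\psi)=e\cdot E_0+t-F[E_0]$. Interception thus requires $\nu t\leq t-F[E_0]$. $\square$

\section{Proofs for the results in Section \ref{SE:Turn}}\label{Appendix:B}

\noindent Proof of Lemma \ref{LE:race}. Write $v=\sin\xi=\nu\sin\eta$ with $\xi,\eta\in(0,\pi/2]$. Then
\[
\frac{K(v)}v=\xi-\tan\frac\xi2-\frac1\omega\Big(\eta-\tan\frac\eta2\Big),\qquad
\frac{\mathrm d}{\mathrm dv}\frac{K(v)}v=\frac1{1+\cos\xi}-\frac1{\nu\omega(1+\cos\eta)} .
\]
The quotient $K(v)/v$ is at most $\tau^*(\nu)$ and tends to zero as $v\to0$. The ratio $(1+\cos\eta)/(1+\cos\xi)$ decreases strictly from $1$ as $v$ grows, because $\cos\eta<\cos\xi$ and $\nu<1$. So the derivative is negative if $\nu\omega\leq1$. Otherwise it starts positive and changes sign at most once.

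The derivative also equals $[\tan(\xi/2)-\tan(\eta/2)/\omega]/v$. If $\omega\geq\cot(\delta/2)$, the maximum is therefore at $v=\nu$. In the remaining case it is where $\tan(\eta/2)=\omega\tan(\xi/2)$, which together with $\sin\xi=\nu\sin\eta$ gives $\tan(\xi/2)=q$. The three resulting values are those of Eq.~\eqref{EQ:tau2}.

For $\sigma\geq0$,
\[
Z(\sigma)=\max_{0\leq v\leq\nu}\big[v\sigma-Z^*(v)\big]\leq\max_{0\leq v\leq\nu}\big[v(\sigma+\tau^*)-Y^*(v)\big]\leq Y(\sigma+\tau^*).
\]
If $\nu\omega>1$, take the $v$ that maximizes $K(v)/v$ and set $\sigma^*=\xi-\tau^*>0$. Then $Y(\xi)=v\xi-Y^*(v)=v\sigma^*-Z^*(v)\leq Z(\sigma^*)$, so equality holds. In the second case of Eq.~\eqref{EQ:tau2}, $\sigma^*=\eta/\omega$. $\square$

\medskip
The proof of Lemma \ref{LE:double} needs the following bound on second differences of $K$.

\begin{lemma}\label{LE:second}
If $d\geq0$ and $|c|+d\leq\nu$, then $K(c+d)+K(c-d)-2K(c)\leq2\tau^*d$.
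\end{lemma}

\noindent Proof of Lemma \ref{LE:second}. Denote the left-hand side by $G$. Since $K$ is even, assume $c\geq0$. We have $K(0)=K'(0)=0$ and
\[
K''(v)=\frac{\mu(v)}{\sqrt{1-v^2}},\qquad \mu(v)=1-\frac1\omega\sqrt{\frac{1-v^2}{\nu^2-v^2}},
\]
where $\mu$ decreases to $-\infty$ on $[0,\nu)$. If $\nu\omega\leq1$, then $K$ is concave and $G\leq0$. Otherwise let $p\in(0,\nu)$ be the zero of $\mu$. Then $K\geq0$ on $[0,p]$, and $K$ is concave on $[p,\nu]$.

If $d\geq c$ and $K(c)\geq0$, then $G\leq\tau^*(c+d)+\tau^*(d-c)=2\tau^*d$.

If $d\geq c$ and $K(c)<0$, then $c>p$, and concavity gives
\[
K(c+d)\leq K(c)+d\,\frac{K(c)-K(p)}{c-p}\leq2K(c).
\]
Hence $G\leq K(d-c)\leq2\tau^*d$.

If $d<c$, let $\Lambda(v)=\max\{d-|v-d|,0\}$ and $\mu_+=\max\{\mu,0\}$. Since $\nu<1/\sqrt2$ and $\mu_+$ is nonincreasing,
\[
G=\int_0^{2d}\Lambda(v)K''(v+c-d)\dd v\leq\sqrt2\int_0^{\nu}\Lambda(v)\mu_+(v)\dd v .
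\]
For every $a>0$ we have $\int_0^a\Lambda\leq\min\{a^2/2,d^2\}\leq ad/\sqrt2$. The function $\mu_+$ is a superposition of indicator functions of intervals $[0,a]$, so $G\leq d\int_0^p\mu$. On the other hand, Chebyshev's integral inequality for two decreasing functions gives
\[
K(p)\geq\int_0^p(p-v)\mu(v)\dd v\geq\frac p2\int_0^p\mu(v)\dd v .
\]
Thus $G\leq2dK(p)/p\leq2\tau^*d$. $\square$

\medskip
\noindent Proof of Lemma \ref{LE:double}. Suppose that $z$ has both threats. Then a path in $\{f_z>0\}$ crosses $S$ from one edge to the other. It contains two subpaths
\[
\big(\pi/2-\alpha_1(p_1),\ \sigma_1(p_1)\big)\qquad\text{and}\qquad\big(-\pi/2-\alpha_2(p_2),\ \sigma_2(p_2)\big),\qquad p_j\in[0,1],
\]
with $|\alpha_j|\leq\delta$, $\alpha_j(0)=-\delta$, and $\alpha_j(1)=\delta$. Let $v_j(p_j)$ be the $\sigma$-derivative of the middle term of Eq.~\eqref{EQ:f}, evaluated on the $j$th subpath. It is continuous and takes values in $[-\nu,\nu]$. Set $v_0=(v_1-v_2)/2$.

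For $j=1,2$, the continuous function $\sin\alpha_j-v_0$ on $[0,1]^2$ is nonpositive where $p_j=0$ and nonnegative where $p_j=1$. By the Poincar\'e--Miranda theorem \cite{Kulpa}, two such functions have a common zero. At this zero, $\alpha_1=\alpha_2=:\alpha$ and $Y'(\alpha)=v_0$.

The two directions are now opposite. The heading of the target makes angles $\pi/2-\omega b$ and $\pi/2+\omega b$ with them, for some $b$ with $|\omega b|\leq\pi/2$. We add the two positive values of $f_z$, and use
\[
h(s,\pi/2\mp\beta)=Y(\beta\pm s)-Y(\beta),\qquad|\beta|\leq\pi/2 .
\]
The terms containing $w$ cancel, leaving
\begin{align}\label{EQ:widths}
Z(b+\sigma_1)+Z(b-\sigma_2)-2Z(b)>Y(\alpha+\tau+\sigma_1)+Y(\alpha-\tau-\sigma_2)-2Y(\alpha).
\end{align}
Here $v_1=Z'(b+\sigma_1)$ and $-v_2=Z'(b-\sigma_2)$, so $d=(v_1+v_2)/2\geq0$ by convexity.

Apply Fenchel's inequality with slopes $v_1$, $-v_2$, and $v_0$ to the three terms on each side. It is an equality for the first two terms on the left and for the last term on the right. Hence the left-hand side of Eq.~\eqref{EQ:widths} is at most
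\[
v_1\sigma_1+v_2\sigma_2-Z^*(v_1)-Z^*(v_2)+2Z^*(v_0),
\]
and the right-hand side is at least
\[
v_1\sigma_1+v_2\sigma_2+2\tau d-Y^*(v_1)-Y^*(v_2)+2Y^*(v_0).
\]
Since $v_1=v_0+d$ and $-v_2=v_0-d$, this gives $K(v_0+d)+K(v_0-d)-2K(v_0)>2\tau^*d$, contradicting Lemma \ref{LE:second}. $\square$

\medskip
\noindent Proof of Lemma \ref{LE:stable}. A threat is witnessed by a compact path on which $f_z>0$, and $\psi_0$ is continuous. So the states with a left threat, and those with a right threat, form open subsets of $\mathcal O$.

(1) The directions with $f_z(\psi,0)>0$ are those that strictly separate $w$ from $C$. They form an open arc $I(z)$ containing $\psi_0$. If $z\in\W$, this arc lies in $(-\psi_m,\psi_m)$, and $I(z)\times\{0\}\subset\Omega(z)$. In particular $f_z(\pm\psi_m,0)\leq0$, that is,
\[
|x|\cos\delta-y\sin\delta\leq Y(\delta-\tau)-Y(\delta)\leq0 .
\]
Thus $y\geq|w|\cos\delta$. We have $w\neq0$, since the last inequality is strict if $\tau>0$, and $C=\{0\}$ if $\tau=0$.

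(2) Let $z_k\to z$ with $z_k\in\W$. We may assume $\psi_0(z_k)\to\psi$ with $|\psi|\leq\psi_m<\pi$. If $w\in C$, then $w$ maximizes $\mathrm{Re}(\,\cdot\,e^{-i\psi})$ over $C$. By Lemma \ref{LE:paths}(1) the maximizer over $\A(\tau)$ is unique, so $w\in\A(\tau)$. If $w\notin C$, then $\psi=\psi_0(z)$ and $f_z(\psi,0)>0\geq f_z(\pm\psi_m,0)$. Hence $z\in\mathcal O$, and $z$ has no threat because threats are open conditions.

(3) Consider the times $t\leq t_1$ for which some feasible path locks by time $t$ or gives $z(t)\in\W$. By (2) and the compactness of the set of feasible paths, they form a closed set. It therefore suffices to show that from any $z\in\W$ the pursuer can be in $\W$ again after every small enough time $\varepsilon>0$.

Let $z_u$ be the state reached at time $\varepsilon$ with the constant turn rate $\dot\theta=u\in[-1,1]$. Take $\varepsilon$ so small that $\cos\varepsilon>\nu$, that all $z_u$ lie in $\mathcal O$, and that the points $(\psi_0(z_{\pm1})\pm\varepsilon,\varepsilon)$ lie in $\Omega(z)$. For $0\leq\psi\leq\psi_m-\varepsilon$ we have
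\begin{align}\label{EQ:shift}
f_{z_1}(\psi,\sigma)\leq f_z(\psi+\varepsilon,\sigma+\varepsilon).
\end{align}
Indeed, both sides refer to the same direction in the plane and the same final time. The left turn is the beginning of the pursuer's optimal path for that direction, while the first move of the target cannot increase its own optimum.

Suppose that $z_1$ has a left threat. Take a path witnessing it, and stop the path when it first reaches $\psi=\psi_m-\varepsilon$. If it never meets $\psi=0$, its translate by $(\varepsilon,\varepsilon)$ starts in $\Omega(z)$. By Eq.~\eqref{EQ:shift} the translate gives $z$ a left threat, which is impossible.

If the path does meet $\psi=0$, keep only the part from its last point $(0,\sigma_0)$ on that line. Then $f_z(\varepsilon,\sigma_0+\varepsilon)>0$. On the line $\psi=\varepsilon$ we have $\partial_\sigma f_z\leq\nu-\cos\varepsilon<0$, so $f_z(\varepsilon,\sigma)>0$ for all $\sigma\leq\sigma_0+\varepsilon$. Thus $\varepsilon\in I(z)$, the translated part again starts in $\Omega(z)$, and we reach the same contradiction.

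So $z_1$ has no left threat and, by symmetry, $z_{-1}$ has no right threat. The values of $u$ giving a left threat and those giving a right threat are then two proper, relatively open subsets of $[-1,1]$. They are disjoint by Lemma \ref{LE:double}, so they cannot cover the interval. Hence $z_u\in\W$ for some $u$. $\square$

\medskip
\noindent Proof of Theorem \ref{TH:turn}. \emph{Sufficiency.} Take $\tau=\tau^*$. The pursuer goes straight until $|w|\geq8\pi+4+\pi/\nu$, and then turns left at the maximum rate. The range changes at a rate of at most $2$, and the line of sight turns at a rate of at most $1/2$ while $|w|\geq4$. Within a time $4\pi$, therefore, $w$ becomes real with $w>\pi/\nu$. At that moment $\psi_0=0$. Since $h(s,\psi)\geq s-\pi$, we also have
\[
f_z(\pm\psi_m,\sigma)\leq-\nu w+\nu\sigma-\sigma+\pi<0\qquad\text{for all }\sigma\geq0 .
\]
So the state is in $\W$.

From then on, apply Lemma \ref{LE:stable}(3) on successive intervals of length $1/k$. This defines a law $\Gamma_k$ with preview $\tau+1/k$, under which the state is in $\W$ at the end of each interval until a lock occurs. Let $\Gamma$ be the limit law of Lemma \ref{LE:limit}.

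Suppose that $\Gamma$ never locks against some target. Since $\A(\tau)$ is closed, on any bounded interval the approximating paths eventually do not lock either. By Lemma \ref{LE:stable}(2), the state under $\Gamma$ then stays in $\W$ forever. But Lemma \ref{LE:stable}(1) gives
\[
\frac{\mathrm d|w|}{\mathrm dt}\leq\nu-\frac y{|w|}\leq\nu-\cos\delta<0,
\]
because $\nu<1/\sqrt2$. This is impossible. Hence $\Gamma$ always locks. Switching at the first lock to a path of length $\tau$ that ends at $Q$ gives a law with preview $\tau$ that guarantees interception.

\smallskip
\emph{Necessity.} Here $\nu\omega>1$. Thus $\omega>\sqrt2$, and the turning radius of the target is $r=\nu/\omega<1/2$. Choose $\tau'\in(\tau,\tau^*)$ and define $Q$ and $w$ with $\tau'$. In the rest of the proof, $\varphi(t)$ denotes the heading of $Q(t)$. By Lemma \ref{LE:reactive}, we must steer $Q$, using only the past of $P$, so that $Q(t)\neq P(t+\tau')$.

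We say that $Q$ \emph{cruises} when it keeps $\varphi=\theta+\pi$, which is admissible because $\omega>1$. The target goes straight on $[0,\tau']$, and $Q$ then turns left until it cruises. This takes at most $2\pi/(\omega-1)$, so it is completed at long range if $\|E_0\|$ is large enough.

\emph{Step 1: the danger zone.} Let $k(s)=\sin s+i(1-\cos s)$ parametrize the left turning circle. Define
\[
D(t)=\nu\int_0^te^{i(\pi-\min\{\omega s,\pi/2\})}\dd s,\qquad g(\sigma)=k(\sigma+\tau^*)-D(\sigma),\quad0\leq\sigma\leq\sigma^* .
\]
Then $\mathrm{Im}\,D=Z$, and $-\mathrm{Re}\,D$ is nondecreasing with values in $[0,r]$. So $\mathrm{Re}\,g$ is strictly increasing and at most $\nu+r$. By Lemma \ref{LE:race}, $\mathrm{Im}\,g\geq0$ and $\mathrm{Im}\,g(\sigma^*)=0$. The arc $k([0,\tau^*])$ followed by $g$ is thus a graph $x=b(y)\geq0$ that begins and ends on the axis. Let $\B$ be the compact region $|x|\leq b(y)$, and let $\mathcal G$ be the union of the curve $g$ and its mirror image.

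Each point of $\B$ satisfies $y\geq\sin a$ and $|x|\leq1-\cos a$ for some $a\in[0,\pi/4]$. Hence $\B\subset\N$, and the point is the end of a CS path with arc at most $\pi/4$. Along that path $1-\cos\theta\leq\tan(\pi/8)\,|\sin\theta|$, so its length is at most $y+|x|\tan(\pi/8)$. With $y\leq1/\sqrt2+1/2$ and $|x|\leq1-1/\sqrt2$, this gives
\begin{align}\label{EQ:B}
\B\subset\bigcup_{s\leq1.33}\A(s).
\end{align}
By construction, $\B\setminus\mathcal G$ is relatively open in $\N$.

We next claim that
\begin{align}\label{EQ:race}
g(\sigma)+D(t)\notin\A(s)\qquad\text{for }0\leq t\leq\sigma\leq\sigma^*,\quad 0\leq s<t+\tau^* .
\end{align}
Put $a=\sigma+\tau^*<\pi/4$. The point lies within $\nu(\sigma-t)$ of $k(a)$, so its component along $e^{ia}$ is at least $\sin a-\nu(\sigma-t)$. This exceeds $h(s,a)=\sin a-\sin(a-s)$, because $\sin(a-s)>\nu(a-s)>\nu(\sigma-t)$. The claim follows from Lemma \ref{LE:paths}(1).

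With $t=0$, Eq.~\eqref{EQ:race} shows that a feasible path of length $\tau'$ never meets $\mathcal G$. Such a path starts in $\B$ and stays in $\N$, so $\A(\tau')\subset\B$.

\emph{Step 2: cruising.} The point $Q$ cruises while $w\notin\B$, which is safe by Step 1. It can enter $\B$ only through $\mathcal G$. To see this, suppose that $w(t)\in\B\setminus\mathcal G$ after a period of cruising. For $t'$ slightly less than $t$,
\[
Q(t')-P(t')=(1+\nu)\int_{t'}^tT(s)\dd s+Q(t)-P(t).
\]
The first term describes a magnified piece of the pursuer's path, which is still feasible. By Eq.~\eqref{EQ:B}, $w(t')$ is therefore the end of a feasible path shorter than $\pi/2$. It lies in $\N$ and is close to $w(t)$, so it was already in $\B$.

\emph{Step 3: the dodge.} At an entry, reset the clock and the frame to those of the pursuer. By symmetry we may assume $Q(0)=g(\sigma)$. Put $a=\sigma+\tau^*<\pi/4$. The dodge has three parts:
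\begin{itemize}
\item For $t\leq\sigma$, let $Q(t)=g(\sigma)+D(t)$, so that $Q(\sigma)=k(a)$. This is safe by Eq.~\eqref{EQ:race}.
\item At time $\sigma$ we have $\varphi\leq\pi-\sigma\leq\theta+\pi$. Turn left at the rate $\omega$ until the first time $t_1\geq\sigma$ with $\varphi=\theta+\pi$.
\item Cruise until $t_2=\max\{t_1,\pi/4\}$.
\end{itemize}
Since $\theta(t_1)\leq t_1$, we have
\[
t_1\leq\frac{\omega\sigma^*+\min\{\omega\sigma^*,\pi/2\}}{\omega-1}.
\]
If $\omega\geq2$, this is at most $\pi$, because $\sigma^*<\pi/4$. If $\omega<2$, then $\omega<\cot(\pi/8)<\cot(\delta/2)$. By Lemma \ref{LE:race}, the angle $\eta=\omega\sigma^*\leq\pi/2$ then satisfies $\sin^2(\eta/2)=\omega(\omega-1/\nu)/(\omega^2-1)$. Using $\eta\leq(\pi/\sqrt2)\sin(\eta/2)$, we get
\[
t_1^2\leq\frac{4\eta^2}{(\omega-1)^2}\leq2\pi^2\,\frac{\omega}{\omega+1}\,\frac{\omega-\sqrt2}{(\omega-1)^3}\leq2\pi^2\cdot\frac23\cdot\frac{4}{27(\sqrt2-1)^2}<3.38^2 .
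\]
In both cases,
\begin{align}\label{EQ:t2}
t_2+1.33<4.71<3\pi/2 .
\end{align}

\emph{Step 4: safety of the rest of the dodge.} We show that
\begin{align}\label{EQ:after}
Q(t)\notin\A(s)\qquad\text{for }\sigma<t\leq t_2,\quad t\leq s\leq3\pi/2 .
\end{align}
Note that $\pi/2\leq\varphi(t')\leq\pi+t'$ at all times $t'\leq\pi/2$ of the dodge.

First let $s\leq a$, so that $t\leq a$. For $t'\in[\sigma,t]$ we have $\sin(\varphi(t')-a)\geq\sin(a-t')\geq\sin(t-t')$. Since $k(a)-i=-ie^{ia}$, it follows that
\[
|Q(t)-i|^2\leq1-2\nu\big(1-\cos(t-\sigma)\big)+\nu^2(t-\sigma)^2<1,
\]
where the last step uses $0<t-\sigma<\pi/4$ and $\nu<1/\sqrt2$. Lemma \ref{LE:paths}(3) gives Eq.~\eqref{EQ:after}.

Next let $a<s\leq\pi/2$. Then $\cos\varphi\leq0$ on $[\sigma,t]$, so $\mathrm{Re}\,Q(t)\leq\sin a<\sin s$, and Lemma \ref{LE:paths}(2) applies.

Finally let $\pi/2\leq s\leq3\pi/2$. By Lemma \ref{LE:paths}(2), it suffices to show $|Q(t)|<\sqrt2$. If $t\leq\pi/4$, then $|Q(t)|\leq(1+\nu)\pi/4<\sqrt2$. Otherwise $t\leq t_1$, and $Q(t)$ lies on the circle of radius $r$ about $c=k(a)+ire^{i\varphi(\sigma)}$. The two terms of $c$ lie in the first and third quadrants, so
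\[
|c|^2\leq|k(a)|^2+r^2<2-\sqrt2+\tfrac14=\big(\sqrt2-\tfrac12\big)^2 .
\]
Hence $|Q(t)|\leq|c|+r<\sqrt2$, and Eq.~\eqref{EQ:after} is proved.

Taking $s=t+\tau'$ shows that the whole dodge is safe. By Eqs.~\eqref{EQ:B}, \eqref{EQ:t2}, and \eqref{EQ:after}, we also have $w(t_2)\notin\B$. So $Q$ is again cruising outside $\B$. Each dodge lasts at least $\pi/4$, and the strategy is thus defined and safe for all time. $\square$

\end{document}
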